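# Lower bounds and undecidability for the equidistribution of simulated annealing on its ground states

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Catoni characterized the non-increasing cooling schedules under which simulated annealing on a finite set tends, from any starting time and state, to the uniform law on the ground states. We ask how fast this can happen, and whether his criterion survives when the initial law is fixed. Suppose that the highest barrier $H'$ between ground states exceeds Hajek's critical depth, and that the first excited level, of energy $\eta$, does not feed the valleys in proportion to their numbers of ground states. Then, among non-increasing schedules lying below a small enough temperature, the least worst-case distance to the limit after $N$ steps is of order $N^{-\eta/H'}$. The critical logarithmic schedule attains this order. For general landscapes no such formula exists, because non-increasing schedules can encode Hilbert's tenth problem. We construct a fixed energy function, without non-global local minima, for which two questions about the rational communication kernel are undecidable: whether the optimal distance decays polynomially or exponentially, and whether Catoni's criterion is necessary for a chain started from the uniform law.

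*Key words:* Simulated annealing, non-stationary Markov chains, degenerate ground states, Hilbert's tenth problem.

**RÉSUMÉ.** – Nous étudions la vitesse d'équidistribution du recuit simulé sur les états fondamentaux, pour des températures décroissantes. Si la barrière $H'$ entre ces états dépasse la profondeur critique de Hajek, si le premier niveau excité, d'énergie $\eta$, est déséquilibré, et si la température reste assez basse, l'erreur optimale après $N$ pas est d'ordre $N^{-\eta/H'}$. En général, aucun algorithme ne décide si cette erreur décroît polynomialement ou exponentiellement.

*Classification A.M.S.:* 60 J 10, 90 C 59, 03 D 35.

**Contents.** Introduction. 1. Description of the model. 2. Equidistribution at a finite horizon. 3. Behaviour of the slow modes. 4. A landscape which evaluates a polynomial. 5. Proof of the undecidability theorem. Conclusion. 6. Appendix.

## INTRODUCTION

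Simulated annealing runs the Metropolis dynamics of an energy $U$ on a finite set $E$ while the temperature $T_k$ is lowered. When the set $F$ of ground states has several points, one may ask two things of it: to end in $F$, and to end at each point of $F$ with the same probability. The second matters when the algorithm is used to sample the solutions of a problem.

Hajek [12] proved that the first property holds if and only if $T_k\to0$ and $\sum_k e^{-H''/T_k}=\infty$, where $H''$ is the depth of the deepest non-global minimum. Catoni [5, Theorem 3.3] settled the second. The law of the chain tends to the uniform law $\mu_0$ on $F$, from every starting time and state, if and only if $T_k\to 0$ and

$$\sum_k e^{-H'/T_k}=\infty. \tag{1}$$

The depth $H'\ge H''$ also takes into account the barriers between ground states. The two criteria differ exactly when $H''<H'$.

This leaves two questions. How close to $\mu_0$ can the law be brought in $N$ steps, if the schedule may be chosen knowing $N$? And is (1) still necessary for the usual starting condition, the uniform law on $E$ at time zero?

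For the probability of missing $F$, the first question has a complete answer. Catoni [6, 7] showed that its optimal decay exponent is $1/D$, where the difficulty $D$ is an explicit function of the landscape. In general only schedules depending on $N$ reach this exponent. The result was extended to non-reversible chains by Trouvé [19] and Cot and Catoni [9], and recently to parallel-trial dynamics by Fukushima-Kimura and Sakai [11].

The results on equidistribution concern particular schedules. Holley and Stroock [13] and Chiang and Chow [8] study slow cooling, and Catoni [6] the critical logarithmic schedules. Wang and Zhu [20] find the weights of the minimizers for slowly cooled diffusions. Ali, Khan and Ahmad [1] compute the bias between modes along linear ramps in a solvable model. In physics the subject is called fair sampling and is mostly studied numerically, as in [22]. We know of no lower bound on the distance to $\mu_0$ valid for all schedules, except the one implied by the probability of missing $F$. The difficulty is that the excess mass of a ground state has a sign, so that errors made at different times may cancel.

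We obtain the following answers. All schedules are non-increasing.

1. Let $\eta$ be the least positive energy. Suppose that $H''<H'$ and that the states of energy $\eta$ are *unbalanced*: they do not fall into the valleys in proportion to the numbers of ground states there. Among schedules lying below a small enough temperature, the optimal distance to $\mu_0$ is then of order $N^{-\eta/H'}$ (theorem 2.1). As $\eta/H'<1/D$, equidistribution is strictly slower than optimization. Knowing $N$ brings no gain in order.

2. For balanced landscapes the rate cannot be computed. To each Diophantine equation we attach a landscape with $H''=0$ and $H'=1$. If the equation has no solution, the optimal distance decays polynomially, even when all temperatures are allowed. If it has one, the optimal distance decays exponentially, even when only low temperatures are allowed (theorem 2.3).

3. In these landscapes, (1) is necessary for the chain started from the uniform law if and only if the equation has no solution. Hence no algorithm recognizes the landscapes for which Catoni's criterion is necessary from that starting condition.

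*Remarks:*

- The exponent $\eta/H'$ is the one suggested by the freezing argument of Huse and Fisher [14]. The point of theorem 2.1 is that no low-temperature schedule escapes it.
- The restriction to low temperatures in the first answer is needed (example 2.2).

For the first answer we follow the slow eigenfunctions of the chain along the schedule. The argument is that of Levinson's theorem [17], in its discrete form [4].

For the other two we build a landscape in which the bias between two halves of $F$ is, to leading order, a prescribed multilinear form in the *drops* of $e^{-1/T_k}$. These drops are arbitrary non-negative numbers of bounded sum, and the waiting times between them serve as integer unknowns. The idea of reading unknowns in the exponents of a product $A_1^{n_1}\cdots A_m^{n_m}$ comes from Bell, Halava, Harju, Karhumäki and Potapov [2], and was applied to probabilistic automata in [3]. There the matrices can be chosen freely. Here they all belong to one reversible Metropolis family, and the lower bound must hold for a continuum of temperatures.

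## 1. DESCRIPTION OF THE MODEL

### 1.1. Annealing algorithms

**DEFINITION 1.1.** – *An energy landscape $(E,U,q)$ consists of a finite set $E$, a non-constant function $U:E\to\mathbb R_+$ with minimum $0$, and an irreducible symmetric Markov kernel $q$ on $E$, the communication kernel. We put $F=\{U=0\}$.*

We measure a temperature $T\in[0,\infty]$ by $x=e^{-1/T}\in[0,1]$. With $0^0=1$, the transition kernel and its reversible law are

$$p_x(i,j)=q(i,j)\,x^{(U_j-U_i)^+}\quad(i\ne j),\qquad \mu_x(i)=\frac{x^{U_i}}{Z(x)},\qquad Z(x)=\sum_{i}x^{U_i}. \tag{2}$$

The diagonal makes $p_x$ Markov. Thus $\mu_0$ is uniform on $F$ and $\mu_1$ is uniform on $E$.

A *cooling schedule* is a non-increasing sequence $x_k=e^{-1/T_k}$, $k\ge1$. The annealing chain $(X_k)$ with initial law $\nu_0$ has law $\nu_k=\nu_0\,p_{x_1}\cdots p_{x_k}$ at time $k$. We write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure.

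**DEFINITION 1.2.** – *For $T_0\in(0,\infty]$, the optimal error at horizon $N$ is*

$$\Delta(N,T_0)=\min_{T_0\ge T_1\ge\dots\ge T_N\ge0}\ \max_{i\in E}\ \big\|\delta_i\,p_{x_1}\cdots p_{x_N}-\mu_0\big\|. \tag{3}$$

By continuity, excluding the temperatures $0$ and $\infty$ would not change the infimum. By convexity, the maximum over $i$ dominates the error from any initial law.

### 1.2. Critical depths and valleys

Let $U(i,j)$ be the least value, over the paths from $i$ to $j$ in the graph of $q$, of the highest energy on the path. The two critical depths, defined in [5] by means of cycles, are

$$H''=\max_{i\in E}\min_{f\in F}\big(U(i,f)-U_i\big),\qquad H'=\max_{i\in E}\max_{f\in F}\big(U(i,f)-U_i\big). \tag{4}$$

If $H''<H'$, then $H'=\max_{f,f'\in F}U(f,f')$.

Let $\eta$ be the least positive value of $U$, and let $E_\eta=\{U=\eta\}$. The difficulty $D=\max_{i\notin F}\min_{f\in F}(U(i,f)-U_i)/U_i$ is at most $H''/\eta$.

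**DEFINITION 1.3.** – *Let $h>H''$. The valleys of height $h$ are the classes $F_1,\dots,F_s$ of the equivalence relation $U(f,f')<h$ on $F$. Let $u_m(i)$ be the limit, as $x\to0$, of the probability that the chain with kernel $p_x$ started from $i$ first enters $F$ in $F_m$. The landscape is unbalanced at height $h$ if, for some $m$,*

$$\frac1{|E_\eta|}\sum_{i\in E_\eta}u_m(i)\ne\frac{|F_m|}{|F|}. \tag{5}$$

The limit exists because this probability is a ratio of finite sums of powers of $x$.

*Remark.* – If $\eta+H''<h$, each state of $E_\eta$ communicates below level $h$ with exactly one valley. By lemma 6.1, condition (5) then says that the numbers of such states are not proportional to the numbers $|F_m|$. This holds, for instance, when $s\geq2$ and $|E_\eta|=1$.

## 2. EQUIDISTRIBUTION AT A FINITE HORIZON

### 2.1. Unbalanced landscapes

**THEOREM 2.1.** – *Let $(E,U,q)$ be an energy landscape.*

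1. *If it is unbalanced at some height $h>H''$, there are $T_*>0$ and $c>0$ such that*
$$\Delta(N,T_0)\ge c\,N^{-\eta/h},\qquad N\ge1,\quad T_0\le T_*.$$

2. *If $H''<H'$, there is $B_0\in\mathbb R$ such that, for $B\le B_0$ and $T_0\in(0,\infty]$, the schedule*
$$1/T_k=\max\big(1/T_0,\ (\ln k)/H'+B\big)$$
*satisfies $\|\nu_N-\mu_0\|=O(N^{-\eta/H'})$, uniformly in the initial law.*

*In particular, if $H''<H'$ and the landscape is unbalanced at height $H'$, then $\Delta(N,T_0)\asymp N^{-\eta/H'}$ for every $T_0\le T_*$.*

The second part is in the line of [6, 8]. It is included to show that the first is sharp.

**EXAMPLE 2.2.** – Take two ground states $+$ and $-$. Join one state of energy $1$ to $+$, two states of energy $2$ to $-$, and one state of energy $3$ to both. Give each edge the weight $1/3$. Then $H''=0$, $H'=3$, and theorem 2.1 gives $\Delta(N,T_0)\asymp N^{-1/3}$ for small $T_0$.

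However, a quench to zero temperature from $\mu_x$ gives the two ground states masses which differ by $(x-2x^2)/Z(x)$. This vanishes at $x=1/2$. Spending half of the time at $x=1/2$ and the rest at $x=0$ shows that $\Delta(N,T_0)$ is exponentially small for $T_0\ge1/\ln2$. This cancellation is an instance of the strong Mpemba effect [15].

### 2.2. Balanced landscapes

**THEOREM 2.3.** – *Let $\mathcal S\subset\mathbb N$ be recursively enumerable. There exist a finite set $E$, an integer-valued energy $U$, an integer $d$, a constant $c>0$, and a computable sequence $(q_a)_{a\in\mathbb N}$ of rational communication kernels with a common graph, such that each landscape $(E,U,q_a)$ has $H''=0$, $H'=\eta=1$, and the following properties.*

1. *Let $a\notin\mathcal S$, and let $\nu_0$ be uniform on $E$. Every cooling schedule satisfies*
$$\|\nu_N-\mu_0\|\ge c\,N^{-(d+1)},\qquad N\ge1,$$
*and $\nu_N\to\mu_0$ only if (1) holds. In particular $\Delta(N,T_0)\ge cN^{-(d+1)}$ for all $T_0\in(0,\infty]$.*

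2. *Let $a\in\mathcal S$ and $T_0\in(0,\infty]$. Then $\Delta(N,T_0)$ tends to zero exponentially fast in $N$. Moreover there is a cooling schedule with temperatures in $(0,T_0]$ which violates (1), and for which $\nu_N\to\mu_0$ when $\nu_0$ is uniform on $E$.*

*Comment.* – In the first case $\Delta(N,T_0)=O(1/N)$ by theorem 2.1, so that the decay is polynomial. The two cases share the energies, the graph, the cycles and all their depths.

Taking for $\mathcal S$ a set which is not recursive, we get:

**COROLLARY 2.4.** – *There is a fixed pair $(E,U)$ for which no algorithm decides, given a rational communication kernel $q$:*

- *whether $\Delta(N,T_0)$ decays faster than every power of $N$, for any fixed $T_0\in(0,\infty]$;*
- *whether (1) is necessary for the chain started from the uniform law on $E$ to converge in law to $\mu_0$.*

## 3. BEHAVIOUR OF THE SLOW MODES

In this section we prove theorem 2.1. We fix $h>H''$ such that there are $s\ge2$ valleys. We choose $f_m\in F_m$, put $M=\{f_1,\dots,f_s\}$, and call $\tau_M\geq0$ the hitting time of $M$. The positive constants $c$ and $C$ depend only on the landscape and on $h$.

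The operator $I-p_x$ is self-adjoint in $L^2(\mu_x)$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Lemma 6.1 provides $h_0\in[0,h)$ such that, at constant $x>0$,

$$\max_i\mathbf E_i\tau_M\le Cx^{-h_0},\qquad cx^{H'}\le\lambda_1\le\lambda_{s-1}\le Cx^h,\qquad\lambda_s\ge cx^{h_0}. \tag{6}$$

It also shows that $u_m^x(i)=\mathbf P_i(X_{\tau_M}=f_m)$ tends to $u_m(i)$, and that the spectrum of $p_x$ stays away from $-1$ as $x\to0$.

Call a function of $x$ *tame* if it is definable, with real parameters, in the real field with exponentiation. This structure is o-minimal [21]. We use two consequences [10, chapters 3 and 6].

- A bounded tame function is monotone near $0$. It thus has a limit at $0$, and its total variation on $(0,x]$ tends to zero with $x$.
- From a definable family of non-empty sets one can select a point tamely.

The entries of $p_x$ and $\mu_x$ are tame. So are the $\lambda_j$, and the solution of any invertible linear system with tame coefficients.

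### 3.1. Coordinates adapted to the temperature

Select tamely orthonormal eigenfunctions $\phi_0^x=1,\phi_1^x,\dots,\phi_{s-1}^x$ for $\lambda_0,\dots,\lambda_{s-1}$.

**LEMMA 3.1.** – *As $x\to0$, the $\phi_j^x$ converge to a basis $(\phi_j^0)$ of the span of $u_1,\dots,u_s$.*

*Proof.* – For $\phi=\phi_j^x$, Dynkin's formula gives

$$\phi(i)=\sum_m\phi(f_m)\,u_m^x(i)+\lambda_j\,\mathbf E_i\sum_{t<\tau_M}\phi(X_t).$$

By (6) the last term is at most $Cx^{h-h_0}\|\phi\|_\infty$ in absolute value. Moreover $|\phi(f_m)|\le\mu_x(f_m)^{-1/2}\le|E|^{1/2}$. Hence $\phi_j^x$ is bounded near $0$, so it converges, and its limit lies in the span of the $u_m$. The $s$ limits are orthonormal in $L^2(\mu_0)$, hence independent.

*End of the proof of lemma 3.1.*

The fast part of a signed measure $\chi$ is

$$\chi\Pi_x=\chi-\sum_{j<s}\chi(\phi_j^x)\,\phi_j^x\mu_x.$$

The projection $\Pi_x$ is tame, is bounded near $0$, and commutes with $p_x$.

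**LEMMA 3.2.** – *For small $x$ there is a tame non-negative quadratic form $Q_x$, tending to $0$ with $x$, such that the norm $\mathcal N_x(\chi)=(\|\chi\|^2+Q_x(\chi))^{1/2}$ satisfies*

$$\mathcal N_x(\chi p_x)\le(1-\lambda_{s-1})\,\mathcal N_x(\chi)\qquad\text{whenever }\chi=\chi\Pi_x.$$

*Proof.* – The spectral radius of $\Pi_xp_x$ is at most $1-cx^{h_0}$. Comparing $\|\cdot\|$ with the $L^2(\mu_x)$ norm of the density, and using that $p_x$ does not increase $\|\cdot\|$, we get

$$\|\chi\Pi_xp_x^t\|\le C\min\big(1,\ x^{-\max U}(1-cx^{h_0})^t\big)\,\|\chi\|.$$

The sum over $t$ of the squares is therefore at most $Cx^{-h_0}\ln(1/x)\|\chi\|^2$.

Choose $h_0<h_1<h$ and put

$$Q_x(\chi)=x^{h_1}\sum_{t\ge0}|\chi\Pi_xp_x^t|^2,$$

where $|\cdot|$ is the Euclidean norm. Then $Q_x\to0$. Its matrix is the unique solution of the linear equation $Q-(\Pi_xp_x)Q(\Pi_xp_x)^\top=x^{h_1}\Pi_x\Pi_x^\top$, so it is tame.

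If $\chi=\chi\Pi_x$, then

$$\mathcal N_x(\chi p_x)^2\le\mathcal N_x(\chi)^2-x^{h_1}|\chi|^2\le(1-cx^{h_1})\,\mathcal N_x(\chi)^2.$$

This suffices, since $\lambda_{s-1}=o(x^{h_1})$.

*End of the proof of lemma 3.2.*

Put $a_j(x,\chi)=\chi(\phi_j^x)$ for $1\le j<s$, and $a_s(x,\chi)=\mathcal N_x(\chi\Pi_x)$. For small $x$ and for $\chi$ of total mass zero,

$$c\|\chi\|\le\sum_{j=1}^s|a_j(x,\chi)|\le C\|\chi\|. \tag{7}$$

Let $\omega(x)$ be a large constant times the total variation on $(0,x]$ of the entries of the $\phi_j$, of $\Pi$ and of $Q$. Then $\omega(x)\to0$ as $x\to0$. For small $x\ge y>0$,

$$|a_j(x,\chi)-a_j(y,\chi)|\le(\omega(x)-\omega(y))\,\|\chi\|,\qquad1\le j\le s. \tag{8}$$

For $j=s$ this uses $|\mathcal N_x(\chi)-\mathcal N_y(\chi)|\le|Q_x(\chi)-Q_y(\chi)|/(2\|\chi\|)$.

### 3.2. Estimates uniform in the cooling schedule

**PROPOSITION 3.3.** – *There is $x_*>0$ with the following property. Let $x_*\ge x_0\ge x_1\ge\dots\ge x_N>0$, and put $\chi_k=\nu_k-\mu_{x_k}$ and $\sigma_k=x_{k-1}^\eta-x_k^\eta$. Then*

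$$\|\chi_N\|\le C\|\chi_0\|\prod_{l=1}^N(1-\lambda_1(x_l))+C\sum_{k=1}^N\sigma_k\prod_{l=k}^N(1-\lambda_1(x_l)). \tag{9}$$

*If the landscape is unbalanced at height $h$ and $\nu_0=\mu_{x_0}$, then also*

$$\|\chi_N\|\ge c\sum_{k=1}^N\sigma_k\exp\Big(-C\sum_{l=k}^Nx_l^h\Big). \tag{10}$$

*Proof.* – Let $\varepsilon$ denote quantities which tend to zero with $x_*$, uniformly in the schedule. The constants $c$ and $C$ do not depend on $x_*$. We take $x_*$ so small that $\lambda_{s-1}\le1/2$ on $(0,x_*]$.

As $x\to0$, the derivative of $\mu_x$ with respect to $x^\eta$ tends to

$$W=\frac1{|F|}\sum_{i\in E_\eta}(\delta_i-\mu_0).$$

Hence $\|\mu_{x_{k-1}}-\mu_{x_k}-\sigma_kW\|\le\varepsilon\sigma_k$. By invariance,

$$\chi_k=(\chi_{k-1}+\mu_{x_{k-1}}-\mu_{x_k})\,p_{x_k}.$$

Write $a_j(k)=a_j(x_k,\chi_k)$ and $\omega_k=\omega(x_{k-1})-\omega(x_k)$, so that $\sum_k\omega_k\le\varepsilon$. From (8) and lemmas 3.1 and 3.2 we obtain, for $1\le j<s$,

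$$a_j(k)=(1-\lambda_j(x_k))\big(a_j(k-1)+\sigma_kW(\phi_j^0)+r_j(k)\big),\qquad|r_j(k)|\le\varepsilon\sigma_k+\omega_k\|\chi_{k-1}\|, \tag{11}$$

and

$$a_s(k)\le(1-\lambda_{s-1}(x_k))\big(a_s(k-1)+C\sigma_k+\omega_k\|\chi_{k-1}\|\big). \tag{12}$$

Fix $1\le J<s$ and put

$$\rho_k=\prod_{l=1}^k(1-\lambda_J(x_l)),\qquad S=\sum_{k=1}^N\frac{\sigma_k}{\rho_{k-1}},\qquad A=\max_{0\le k\le N}\frac{\|\chi_k\|}{\rho_k}.$$

For $J\le j\le s$, the contraction factor in (11) or (12) is at most $1-\lambda_J(x_k)$. Iterating forwards from time $0$ gives

$$|a_j(k)|/\rho_k\le C\|\chi_0\|+CS+\varepsilon A.$$

For $j<J$, the factor in (11) is at least $1-\lambda_J(x_k)$. Iterating backwards from time $N$ gives

$$|a_j(k)|/\rho_k\le C\|\chi_N\|/\rho_N+CS+\varepsilon A.$$

We add these bounds, use (7), and absorb the term $\varepsilon A$. This yields

$$A\le C\big(\|\chi_0\|+S+\mathbf 1_{J>1}\|\chi_N\|/\rho_N\big). \tag{13}$$

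The case $J=1$ proves (9).

Condition (5) says that $W(u_m)\ne0$ for some $m$. Since $W$ vanishes on constants, lemma 3.1 gives $J\ge1$ with $W(\phi_J^0)\ne0$. For this $J$ and for $\chi_0=0$, we sum (11) and then use (13):

$$C\frac{\|\chi_N\|}{\rho_N}\ge\frac{|a_J(N)|}{\rho_N}\ge\big(|W(\phi_J^0)|-\varepsilon\big)S-\varepsilon A\ge\big(|W(\phi_J^0)|-\varepsilon\big)S-\varepsilon\frac{\|\chi_N\|}{\rho_N}.$$

For small $x_*$ it follows that $\|\chi_N\|\ge c\rho_NS$. This implies (10), because $1-\lambda_J(x)\ge\exp(-Cx^h)$.

*End of the proof of proposition 3.3.*

### 3.3. Proof of theorem 2.1

By continuity, (10) remains true when some of the $x_k$ vanish. Let $e^{-1/T_*}=x_*$ and let $x_*\ge x_1\ge\dots\ge x_N\geq0$. Put $x_0=x_*$, $x_{N+1}=0$ and $\nu_0=\mu_{x_0}$. As $\mu_0p_0=\mu_0$, we have $\|\nu_N-\mu_0\|\ge\|\chi_{N+1}\|$.

Let $k^*$ be the first $k\ge1$ with $x_k^h\le1/N$. For $k\ge k^*$ we have $\sum_{l\ge k}x_l^h\le1$. So (10), at horizon $N+1$, gives

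$$\|\nu_N-\mu_0\|\ge ce^{-C}\sum_{k=k^*}^{N+1}\sigma_k=ce^{-C}x_{k^*-1}^\eta\ge ce^{-C}\min\big(x_*^\eta,\ N^{-\eta/h}\big).$$

This proves the first part.

For the second part take $h=H'$ and put $b=e^{-BH'}$. From some time $k_0$ on, $x_k=(b/k)^{1/H'}\le x_*$. For $k>k_0$ we have $\sigma_k=O(k^{-1-\eta/H'})$ and, with the constant $c$ of (6),

$$\prod_{l=k}^N(1-\lambda_1(x_l))\le(k/N)^{cb}.$$

Choose $B_0$ so that $cb>\eta/H'$ for $B\le B_0$. Then (9), applied from time $k_0$, gives $\|\chi_N\|=O(N^{-\eta/H'})$. Finally $\|\mu_{x_N}-\mu_0\|=O(x_N^\eta)$ is of the same order.

*End of the proof of theorem 2.1.*

## 4. A LANDSCAPE WHICH EVALUATES A POLYNOMIAL

This section and the next are independent of section 3 and of its notation.

### 4.1. A form in the temperature drops

By the theorem of Davis, Putnam, Robinson and Matiyasevich [18], every recursively enumerable set is Diophantine. After a translation of the unknowns, there are thus $m\ge2$ and a polynomial $P$ with integer coefficients such that $a\in\mathcal S$ if and only if $P(a,l_2,\dots,l_m)=0$ has a solution in integers $l_i\ge2$. Put

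$$R_a(l_1,\dots,l_m)=\big(P(a,l_2,\dots,l_m)^2-1\big)\prod_{i=1}^ml_i(l_i-1). \tag{14}$$

For integers $t_1,\dots,t_m$ we always write $l_i=t_i-t_{i-1}$, with $t_0=0$.

**DEFINITION 4.1.** – *For a bounded sequence $\mathbf y=(y_t)_{t\ge1}$, let*

$$\Phi_a(\mathbf y)=\sum_{0<t_1<\dots<t_m}2^{-t_m}R_a(l)\prod_{i=1}^m(y_{t_i}-y_{t_i+1}). \tag{15}$$

If $a\notin\mathcal S$, then $R_a\ge0$ on the positive integers, so $\Phi_a\ge0$ on all non-increasing sequences.

Lemma 6.2 provides an integer $K\ge2$, independent of $a$, and integers $c_r(a)$ computable from $a$, such that

$$\Phi_a(\mathbf y)=\sum_{r\in\{1,\dots,K\}^m}c_r(a)\sum_{0<t_1<\dots<t_m}2^{-t_m}\prod_{i=1}^m\binom{l_i-1}{r_i-1}y_{t_i}. \tag{16}$$

Each inner sum will be, to leading order and up to a constant factor, the probability of running along one path of the landscape.

### 4.2. The landscape

Put $w=1/(8K^m)$, $L=mK+2$, $d=L+m$, and $|r|=r_1+\dots+r_m$.

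**DEFINITION 4.2.** – *The tree $\mathcal T$ has a root $o$ of energy $1$ and one branch for each $r\in\{1,\dots,K\}^m$. The branch starts at a state of energy $L$, joined to $o$. It then makes $r_1-1$ steps down and one step up, $r_2-1$ steps down and one step up, and so on up to $r_m$. Each of these steps changes the energy by $1$. The branch ends at a leaf $\ell_r$.*

All states of $\mathcal T$ other than $o$ have energy at least $2$. The *ascent* of a trajectory is the sum of the heights of its uphill steps. The path from $o$ to any leaf has ascent $L-1+m=d-1$.

Let $\bar{\mathcal T}$ be a copy of $\mathcal T$, the copy of $i$ being $\bar i$. Let $z$ be one more state, of energy $d+1$, and put $E^*=\mathcal T\cup\bar{\mathcal T}\cup\{z\}$. The ground states form two sets $F_+$ and $F_-$ of $n$ points each, and $E=E^*\cup F_+\cup F_-$. The integer $n\ge|E^*|$ will be chosen large, depending only on $m$ and $K$.

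The kernel $q_a$ equals $w$ on the edges of the two trees. Between $E^*$ and $F$ it is

$$q_a(i,f)=q_a(f,i)=\frac{\kappa_i(1\pm\theta_i)}{2n},\qquad i\in E^*,\quad f\in F_\pm. \tag{17}$$

There are no other edges, and the diagonal completes the rows. The parameters are as follows.

- $\kappa_z=1$, $\kappa_o=1/2$ and $\kappa_{\bar o}=3/4$. At any other state, $\kappa_i$ is $1/2$ minus $w$ times the number of its lower neighbours in the tree.
- $\theta_z=1$, and $\theta_{\ell_r}=-\theta_{\bar\ell_r}=\alpha\,c_r(a)(2w)^{-|r|}$, where $\alpha^{-1}=n\big(1+\max_r|c_r(a)|(2w)^{-|r|}\big)$. Elsewhere $\theta_i=0$.

Thus $\kappa_i\ge1/4$ everywhere, and $|\theta_i|\le1/n$ on the trees. The off-diagonal row sums are at most $1$. The kernel $q_a$ is rational, computable from $a$, symmetric and irreducible, and its graph does not depend on $a$.

Every excited state is adjacent to $F$, and all ground states are adjacent to $o$ and not to one another. Hence $H''=0$ and $H'=\eta=1$. Since $\theta_o=\theta_{\bar o}=0$, the first excited level is balanced.

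The holding probabilities at zero temperature are $p_0(\bar o,\bar o)=1/4$, and $p_0(i,i)=1/2$ at all other states of the trees. On the trees,

$$(1-x/2)\,p_0(i,i)\le p_x(i,i)\le p_0(i,i). \tag{18}$$

### 4.3. The bias of a cooling schedule

Let $\mathbf x=(x_k)_{k\ge0}$ be non-increasing in $[0,1]$ and eventually zero. Start the chain from $\mu_{x_0}$. It ends at some ground state $X_\infty$, and we define the *bias*

$$\mathcal B(\mathbf x)=\mathbf P(X_\infty\in F_+)-\mathbf P(X_\infty\in F_-).$$

Put

$$\Psi_k(\mathbf x)=\alpha w(1-2w)\sum_{j\ge2}\big(2^{1-j}-4^{1-j}\big)\,x_{k+j}^{L-1}\ \Phi_a\big((x_{k+j+t})_{t\ge1}\big). \tag{19}$$

This expression is homogeneous of degree $d-1$ in $\mathbf x$.

**PROPOSITION 4.3.** – *If $n$ is large enough, depending only on $m$ and $K$, then for every $a$ and every such $\mathbf x$,*

$$\mathcal B(\mathbf x)=\sum_{k\ge0}\gamma_k\int_{x_{k+1}}^{x_k}\frac{\beta_k(x)\,(d+1)x^d+\Psi_k(\mathbf x)}{Z(x)}\,dx, \tag{20}$$

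*where $1/2\le\beta_k(x)\le3/2$, $\gamma_k>0$ and $|\ln\gamma_k|\le\sum_{t>k}x_t$.*

*Comment.* – The first term comes from the state $z$ and is always positive. It absorbs all the errors, at all temperatures. The second term comes from the trees and dominates under a rescaling of $\mathbf x$ towards zero.

We prepare the proof with two lemmas. In the rest of this section the constants in $O(\cdot)$ depend only on $m$ and $K$. Let

$$g_k(i)=\mathbf P(X_\infty\in F_+\mid X_k=i)-\mathbf P(X_\infty\in F_-\mid X_k=i),$$

so that $g_k=p_{x_{k+1}}g_{k+1}$. By symmetry $g_k$ is constant on $F_+$ and on $F_-$. We write its two values $\bar g_k\pm\gamma_k$, and we put $v_k=g_k-\bar g_k$ on $E^*$. When $x_{k+1}=0$ we have $\gamma_k=1$ and $\bar g_k=0$.

For a number $A$ with $1\le A\le n/10$, consider the property

$$|\gamma_t-\gamma_{t+1}|\le\frac An\,x_{t+1}\,\gamma_{t+1},\qquad|\bar g_t-\bar g_{t+1}|\le\frac An\,x_{t+1}^d\,\gamma_{t+1}. \tag{$\mathcal H_t$}$$

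**LEMMA 4.4.** – *Suppose that $(\mathcal H_t)$ holds for all $t\ge k$, and put $\xi=x_{k+1}$. Then $\gamma_k>0$, and:*

1. *$v_k(z)=\gamma_k(1+O(A/n))$, and $v_k(i)=O(\gamma_k)$ for all $i\in E^*$;*
2. *$v_k(o)$, $v_k(\bar o)$, and $v_k(i)+v_k(\bar i)$ for $i\in\mathcal T$, are all $O(A\xi^{d-1}\gamma_k/n)$;*
3. *$v_k(o)+v_k(\bar o)=\gamma_k\big(\Psi_k(\mathbf x)+O(A\xi^d/n)\big)$.*

*Proof.* – The hypothesis gives $0<\gamma_{k+t}\le(10/9)^t\gamma_k$ for $t\geq0$, and

$$|\gamma_{k+t}-\gamma_k|\le\frac An\,\xi\,t\,(10/9)^t\gamma_k,\qquad|\bar g_{k+t}-\bar g_k|\le\frac An\,\xi^d\,t\,(10/9)^t\gamma_k. \tag{21}$$

Start from $X_k=i\in E^*$ and let $\tau>k$ be the hitting time of $F$. Let $\hat p$ be the matrix on $E^*$ equal to $w$ on the edges of the trees, to $p_0(i,i)$ on the diagonal, and to zero elsewhere. Its row sums are at most $5/8$.

A trajectory in $E^*$ with ascent $u$ has probability at most $\xi^u$ times the product of the corresponding entries of $\hat p$. Hence

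$$\mathbf P\big(\tau=k+t+1,\ \text{ascent before }\tau\text{ at least }u\big)\le\xi^u(5/8)^t. \tag{22}$$

Since $(5/8)(10/9)<1$, the bounds (21) can be summed against (22).

By (17), a jump from $j$ to $F$ lands in $F_\pm$ with conditional probability $(1\pm\theta_j)/2$. So $g_k(i)=\mathbf E\big[\bar g_\tau+\theta_{X_{\tau-1}}\gamma_\tau\big]$, and

$$v_k(i)=\mathbf E\big[\theta_{X_{\tau-1}}\gamma_\tau\big]+O(A\xi^d\gamma_k/n). \tag{23}$$

This proves the first assertion, since from $z$ we have $\tau=k+1$ and $\theta_z=1$.

On the trees, only the trajectories which jump to $F$ from a leaf contribute to the expectation in (23). Those which visit a root have ascent at least $d-1$, so they contribute $O(\xi^{d-1}\gamma_k/n)$. Those which avoid the roots cancel between $i$ and $\bar i$, because a trajectory and its copy have the same probability and opposite values of $\theta$. This proves the second assertion.

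For the third, start from a root. Call a trajectory *direct* if it reaches a leaf without ever stepping towards the root, and jumps to $F$ from that leaf. Any other contributing trajectory crosses some edge once more in each direction. Its ascent is at least $d$, so these trajectories contribute $O(\xi^d\gamma_k/n)$.

Along direct trajectories, replace each holding probability by its value at zero temperature, and replace $\gamma_\tau$ by $\gamma_k$. By (18), (21) and the domination by $\hat p$, this costs $O(\xi^d\gamma_k/n)$. After this replacement a direct trajectory from $o$ consists of three stages.

- It enters the branch $r$ at time $k+j$, $j\geq1$, with weight $2^{1-j}\,w\,x_{k+j}^{L-1}$.
- It makes the $m$ uphill steps of the branch at times $k+j+t_1<\dots<k+j+t_m$. The $l_i-1$ moves which precede the $i$-th uphill step consist of $r_i-1$ descents and $l_i-r_i$ holds. The weight of this stage is
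$$\prod_{i=1}^m\binom{l_i-1}{r_i-1}w^{r_i}2^{-(l_i-r_i)}x_{k+j+t_i}=(2w)^{|r|}\,2^{-t_m}\prod_{i=1}^m\binom{l_i-1}{r_i-1}x_{k+j+t_i}.$$
- It waits at the leaf and then jumps to $F$, with total weight $\sum_{t\ge0}2^{-t}(1/2-w)=1-2w$.

Multiply by $\theta_{\ell_r}\gamma_k$, sum over $r$, $j$ and $t_1,\dots,t_m$, and use (16). The result is

$$\gamma_k\,\alpha w(1-2w)\sum_{j\ge1}2^{1-j}\,x_{k+j}^{L-1}\,\Phi_a\big((x_{k+j+t})_{t\ge1}\big).$$

From $\bar o$ we get the same expression with the opposite sign and with $4^{1-j}$ in place of $2^{1-j}$. The two add up to $\gamma_k\Psi_k(\mathbf x)$.

*End of the proof of lemma 4.4.*

**LEMMA 4.5.** – *There is $A\geq1$, depending only on $m$ and $K$, such that $(\mathcal H_t)$ holds for all $t\ge0$ whenever $n\ge10A$.*

*Proof.* – The property holds for large $t$, where $x_{t+1}=0$. Suppose that it holds for all $t\ge k$, with $k\ge1$. The equation $g_{k-1}=p_{x_k}g_k$ on $F_\pm$ gives

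$$\bar g_{k-1}-\bar g_k=\frac1{2n}\sum_{i\in E^*}\kappa_i\,x_k^{U_i}\big(v_k(i)-\theta_i\gamma_k\big),$$

$$\gamma_{k-1}-\gamma_k=\frac1{2n}\sum_{i\in E^*}\kappa_i\,x_k^{U_i}\big(\theta_iv_k(i)-\gamma_k\big).$$

We apply lemma 4.4, together with $A/n\le1/10$ and $\xi\le x_k$. The second sum is $O(x_k\gamma_k)$.

In the first sum, group each non-root state $i\in\mathcal T$ with $\bar i$. They have the same $\kappa$ and the same energy, and opposite values of $\theta$. These pairs and the two roots therefore contribute $O(x_k\xi^{d-1}\gamma_k)$. The state $z$ contributes $O(x_k^{d+1}\gamma_k)$. So the first sum is $O(x_k^d\gamma_k)$.

These two constants do not depend on $A$. If $A$ exceeds them, $(\mathcal H_{k-1})$ follows.

*End of the proof of lemma 4.5.*

*Proof of proposition 4.3.* – Fix $A$ as in lemma 4.5. The bound on $\ln\gamma_k$ follows from $(\mathcal H_t)$.

We have $\mathcal B(\mathbf x)=\mu_{x_0}(g_0)$. By invariance $\mu_{x_{k+1}}(g_k)=\mu_{x_{k+1}}(g_{k+1})$, and $\mu_{x_k}(g_k)=0$ for large $k$. Hence

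$$\mathcal B(\mathbf x)=\sum_{k\ge0}(\mu_{x_k}-\mu_{x_{k+1}})(g_k)=\sum_{k\ge0}\int_{x_{k+1}}^{x_k}\frac{\partial}{\partial x}\mu_x(g_k)\,dx.$$

Since $|F_+|=|F_-|$, we can write $\mu_x(g_k)=\bar g_k+V(x)/Z(x)$, where $V(x)=\sum_{i\in E^*}x^{U_i}v_k(i)$.

Let $x\ge x_{k+1}$. The roots have energy $1$, the other states of the trees have energy at least $2$, and $z$ has energy $d+1$. Lemma 4.4 therefore gives

$$V(x)=O(x^d\gamma_k),\qquad V'(x)=\gamma_k\big((d+1)x^d+\Psi_k(\mathbf x)+O(x^d/n)\big).$$

Moreover $Z'/Z=O(1/n)$. So $(V/Z)'=(V'-VZ'/Z)/Z$ has the form stated in (20), with $\beta_k(x)=1+O(1/n)$.

*End of the proof of proposition 4.3.*

## 5. PROOF OF THE UNDECIDABILITY THEOREM

We fix $n$ as in proposition 4.3. It does not depend on $a$, so neither do $E$ and $U$. Note that $2n\le Z(x)\le3n$.

### 5.1. Equations without solutions

Let $a\notin\mathcal S$. Then $\Psi_k\ge0$ for every non-increasing $\mathbf x$, and (20) gives

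$$\mathcal B(\mathbf x)\ge\frac1{6n}\sum_{k\ge0}\big(x_k^{d+1}-x_{k+1}^{d+1}\big)\exp\Big(-\sum_{t>k}x_t\Big). \tag{24}$$

Take any cooling schedule and any $N\geq1$. Keep $x_1,\dots,x_N$, and put $x_0=1$ and $x_k=0$ for $k>N$. The initial law $\mu_{x_0}$ is then uniform on $E$. As $|g_N|\le1$ and $\mu_0(g_N)=0$,

$$\|\nu_N-\mu_0\|\ge\nu_N(g_N)=\mathcal B(\mathbf x).$$

Let $k^*$ be the last index with $x_{k^*}\ge1/N$. For $k\ge k^*$ we have $\sum_{t>k}x_t\le1$. Keeping only these terms in (24), we get

$$\|\nu_N-\mu_0\|\ge\frac{N^{-(d+1)}}{6en}.$$

If the full schedule has a finite sum $\Sigma=\sum_{k\geq1}e^{-1/T_k}$, then (24) also gives $\|\nu_N-\mu_0\|\ge e^{-\Sigma}/(6n)$ for every $N$. Since $H'=1$, condition (1) is necessary for convergence. This proves the first part of theorem 2.3.

### 5.2. Equations with a solution

**LEMMA 5.1.** – *If $a\in\mathcal S$, there is a non-increasing, eventually zero sequence $\mathbf y$, with $y_0=1$, such that $\mathcal B(\zeta\mathbf y)<0$ for all small $\zeta>0$.*

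*Proof.* – Let $(l_2,\dots,l_m)$ be a solution with all $l_i\ge2$. Put $s_1=4$ and $s_i=s_{i-1}+l_i$. Choose $\mathbf y$ so that $y_k>y_{k+1}$ exactly for $k\in\{0,s_1,\dots,s_m\}$. Only these indices contribute to (20).

A non-zero term of $\Psi_k(\mathbf y)$ needs $m$ distinct drops after the index $k$. Hence $\Psi_k(\mathbf y)=0$ for $k\ge s_1$.

For $k=0$, a non-zero term must have $j+t_i=s_i$ for all $i$. Then $P$ vanishes, and $R_a(l)=-\prod_il_i(l_i-1)\le0$. The term with $j=2$ and $l_1=2$ is strictly negative. So $\Psi_0(\mathbf y)<0$.

Apply (20) to $\zeta\mathbf y$ and let $\zeta\to0$. We have $\gamma_k\to1$ and $Z\to2n$, and the terms involving $\beta_k$ are $O(\zeta^{d+1})$. By homogeneity,

$$\zeta^{-d}\,\mathcal B(\zeta\mathbf y)\longrightarrow\frac{(y_0-y_1)\,\Psi_0(\mathbf y)}{2n}<0.$$

*End of the proof of lemma 5.1.*

Fix $\zeta\in(0,e^{-1/T_0})$ such that $\mathcal B(\zeta\mathbf y)<0$. By (20), an immediate quench $(x_0,0,0,\dots)$ has positive bias for every $x_0>0$.

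We will use the following fact. If the initial law is some $\mu_{x_0}$, the law of $X_\infty$ is uniform within $F_+$ and within $F_-$, by symmetry. It therefore equals $\mu_0$ as soon as the bias vanishes.

*Exponential decay.* – The segment joining $\zeta\mathbf y$ to $(\zeta,0,0,\dots)$ consists of non-increasing, eventually zero sequences with first term $\zeta$. The bias is continuous on it and changes sign. So it vanishes at some point $\mathbf x^*$.

For large $N$, use the following schedule: $\lfloor N/2\rfloor$ steps at $\zeta$, then $x_1^*,x_2^*,\dots$ up to time $N$. The kernel $p_\zeta$ is irreducible and aperiodic, so after the first stage the law is exponentially close to $\mu_\zeta$, from any initial state.

Starting from $\mu_\zeta$, the second stage has limit law $\mu_0$. After a fixed number of steps its temperature is zero, and each further step absorbs the chain in $F$ with probability at least $1/4$. Hence $\Delta(N,T_0)$ is exponentially small.

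*Failure of the criterion.* – Consider now summable non-increasing sequences with $x_0=1$. By the Borel–Cantelli lemma the chain makes finitely many uphill moves, so $X_\infty$ and $\mathcal B$ are still defined. The energies are integers, so $x\mapsto p_x$ is Lipschitz. Therefore $\mathcal B$ is continuous for the $\ell^1$ distance between such sequences.

The sequence $(1,0,0,\dots)$ has positive bias. The sequence $(1,\zeta,\dots,\zeta,\zeta y_1,\zeta y_2,\dots)$ has negative bias if its plateau is long enough, because its bias tends to $\mathcal B(\zeta\mathbf y)$ as the plateau grows.

Add $\varepsilon2^{-k}$ to the $k$-th term of both sequences, for each $k\ge1$. For small $\varepsilon>0$ the signs are unchanged, both sequences are non-increasing, and all the temperatures $T_k$, $k\geq1$, lie in $(0,T_0]$. Some convex combination of the two has zero bias. It is summable, so it violates (1), and it drives the uniform law on $E$ to $\mu_0$.

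*End of the proof of theorem 2.3.*

## CONCLUSION

For non-increasing schedules, the optimal exponent for finding a ground state can be read from the depths and energies of the cycles. For equidistribution, theorem 2.1 gives a formula of the same kind, at low temperature, when $H''<H'$ and the first excited level is unbalanced at height $H'$. Theorem 2.3 shows that no computable formula covers the balanced landscapes. It also shows that the requirement of convergence from every starting condition, in Catoni's criterion, cannot be traded for a computable condition that decides its necessity from the uniform law.

We have not determined the optimal order when $H''=H'$. The landscapes of theorem 2.3 have many ground states, and we do not know whether two would suffice when all temperatures are allowed.

## 6. APPENDIX

### 6.1. Estimates at constant temperature

These estimates are classical; the bound on $\lambda_1$ is that of [13]. We prove them in the notation of section 3.

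**LEMMA 6.1.** – *There is $h_0\in[0,h)$ for which (6) holds. As $x\to0$, we have $u_m^x\to u_m$, and $u_m=1$ on $V_m=\{i:U(i,f_m)<h\}$. The spectrum of $p_x$ stays away from $-1$ as $x\to0$.*

*Proof.* – We use the electrical network of the chain [16, chapter 9]. Its conductances are $\mu_x(i)p_x(i,j)=q(i,j)\,x^{\max(U_i,U_j)}/Z(x)$, where $1\le Z(x)\le|E|$.

For a non-empty set $G\subset F$, let $h(G)=\max_j\min_{f\in G}(U(j,f)-U_j)$. The expected number of visits to $j\notin G$ before $\tau_G$ is largest when the chain starts from $j$. It then equals $\mu_x(j)$ times the effective resistance between $j$ and $G$. This resistance is at most that of any single path, hence at most $Cx^{-U_j-h(G)}$. So

$$\max_i\mathbf E_i\tau_G\le Cx^{-h(G)}.$$

The left side is the $\ell^\infty$ norm of the Green operator outside $G$. The least Dirichlet eigenvalue outside $G$ is therefore at least $cx^{h(G)}$. By the min-max principle, $\lambda_{|G|}\ge cx^{h(G)}$.

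If $G$ is a single ground state, then $h(G)\le H'$. For $G=M$ we have $h_0:=h(M)<h$. Indeed any state $j$ reaches some ground state without exceeding $U_j+H''$, and that ground state reaches $M$ below level $h$.

The sets $V_m$ are disjoint, and every edge leaving one of them ends at energy at least $h$. For $g=\sum_mb_m\mathbf 1_{V_m}$, the Dirichlet form is thus at most $Cx^h\max_mb_m^2$, while $\mu_x(g^2)\ge\max_mb_m^2/|E|$. Hence $\lambda_{s-1}\le Cx^h$. This proves (6).

By the Dirichlet principle, the Dirichlet form of $u_m^x$ is at most that of $\mathbf 1_{V_m}$, hence at most $Cx^h$. The set $V_m$ is connected, and the conductances of its edges are of larger order than $x^h$. So $u_m^x\to1$ on $V_m$, and consequently $u_m^x\to0$ on $V_{m'}$ for $m'\neq m$. The strong Markov property at the first visit to $F$ now gives $u_m^x\to u_m$ everywhere.

Finally, the energy is constant on each recurrent class of $p_0$, so such a class is not the whole of $E$. One of its states therefore has a higher neighbour, and hence a positive holding probability. All recurrent classes are thus aperiodic, and $-1$ is not an eigenvalue of $p_0$. We conclude by continuity of the spectrum.

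*End of the proof of lemma 6.1.*

### 6.2. Summation by parts

**LEMMA 6.2.** – *Identity (16) holds for some $K\ge2$ independent of $a$, with integers $c_r(a)$ computable from $a$.*

*Proof.* – For $t\in\mathbb Z^m$, let $\psi(t)=2^{-t_m}R_a(l)$ if all $l_i\ge1$, and $\psi(t)=0$ otherwise. Put $y_t=0$ for $t\le0$. Expanding the product in (15) and shifting the indices gives

$$\Phi_a(\mathbf y)=\sum_{t\in\mathbb Z^m}y_{t_1}\cdots y_{t_m}\sum_{\epsilon\in\{0,1\}^m}(-1)^{\epsilon_1+\dots+\epsilon_m}\,\psi(t-\epsilon).$$

The gaps of $t-\epsilon$ are $l_i^\epsilon=l_i-\epsilon_i+\epsilon_{i-1}$, with $\epsilon_0=0$. They differ from the $l_i$ by at most $1$.

If $R_a(l^\epsilon)\ne0$, then by (14) no $l_i^\epsilon$ equals $0$ or $1$. In that case all the $l_i^\epsilon$ are positive if and only if all the $l_i$ are. So there are no boundary terms, and

$$\Phi_a(\mathbf y)=\sum_{0<t_1<\dots<t_m}2^{-t_m}\tilde R_a(l)\,y_{t_1}\cdots y_{t_m},\qquad\tilde R_a(l)=\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_m}\,2^{\epsilon_m}R_a(l^\epsilon).$$

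The function $\tilde R_a(l)$ is a polynomial in $a$ and $l$ with integer coefficients. Let $K\geq2$ exceed its degree in each $l_i$. Its expansion in the basis $\prod_i\binom{l_i-1}{r_i-1}$, $r\in\{1,\dots,K\}^m$, has integer coefficients $c_r(a)$, which are computed by finite differences.

*End of the proof of lemma 6.2.*

## REFERENCES

[1] I. ALI, M. H. KHAN and S. AHMAD, A Finite-Rate Selection Law for Annealed Gibbs Sampling, arXiv:2611.29041, 2026.

[2] P. BELL, V. HALAVA, T. HARJU, J. KARHUMÄKI and I. POTAPOV, Matrix Equations and Hilbert's Tenth Problem, *Int. J. Algebra Comput.*, Vol. **18**, 2008, pp. 1231-1241.

[3] P. BELL, V. HALAVA and M. HIRVENSALO, Decision Problems for Probabilistic Finite Automata on Bounded Languages, *Fund. Inform.*, Vol. **123**, 2013, pp. 1-14.

[4] Z. BENZAID and D. A. LUTZ, Asymptotic Representation of Solutions of Perturbed Systems of Linear Difference Equations, *Stud. Appl. Math.*, Vol. **77**, 1987, pp. 195-221.

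[5] O. CATONI, Sharp Large Deviations Estimates for Simulated Annealing Algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **27**, 1991, pp. 291-383.

[6] O. CATONI, Applications of Sharp Large Deviations Estimates to Optimal Cooling Schedules, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **27**, 1991, pp. 463-518.

[7] O. CATONI, Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules, *Ann. Probab.*, Vol. **20**, 1992, pp. 1109-1146.

[8] T. S. CHIANG and Y. CHOW, On the Convergence Rate of Annealing Processes, *SIAM J. Control Optim.*, Vol. **26**, 1988, pp. 1455-1470.

[9] C. COT and O. CATONI, Piecewise Constant Triangular Cooling Schedules for Generalized Simulated Annealing Algorithms, *Ann. Appl. Probab.*, Vol. **8**, 1998, pp. 375-396.

[10] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

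[11] B. H. FUKUSHIMA-KIMURA and A. SAKAI, Ground-State Search MCMC Methods Incorporating Parallel Trials, arXiv:2612.44543, 2026.

[12] B. HAJEK, Cooling Schedules for Optimal Annealing, *Math. Oper. Res.*, Vol. **13**, 1988, pp. 311-329.

[13] R. HOLLEY and D. STROOCK, Simulated Annealing via Sobolev Inequalities, *Commun. Math. Phys.*, Vol. **115**, 1988, pp. 553-569.

[14] D. A. HUSE and D. S. FISHER, Residual Energies after Slow Cooling of Disordered Systems, *Phys. Rev. Lett.*, Vol. **57**, 1986, pp. 2203-2206.

[15] I. KLICH, O. RAZ, O. HIRSCHBERG and M. VUCELJA, Mpemba Index and Anomalous Relaxation, *Phys. Rev. X*, Vol. **9**, 2019, 021060.

[16] D. A. LEVIN and Y. PERES, *Markov Chains and Mixing Times*, second ed., American Mathematical Society, 2017.

[17] N. LEVINSON, The Asymptotic Nature of Solutions of Linear Systems of Differential Equations, *Duke Math. J.*, Vol. **15**, 1948, pp. 111-126.

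[18] Yu. V. MATIYASEVICH, *Hilbert's Tenth Problem*, MIT Press, 1993.

[19] A. TROUVÉ, Rough Large Deviation Estimates for the Optimal Convergence Speed Exponent of Generalized Simulated Annealing Algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **32**, 1996, pp. 299-348.

[20] Y. WANG and L. ZHU, Non-Convex Optimization in Singular Loss Landscapes: Selection of Minimizers and Simulated Annealing, arXiv:2612.04186, 2026.

[21] A. J. WILKIE, Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, *J. Amer. Math. Soc.*, Vol. **9**, 1996, pp. 1051-1094.

[22] Z. ZHU, A. J. OCHOA and H. G. KATZGRABER, Fair Sampling of Ground-State Configurations of Binary Optimization Problems, *Phys. Rev. E*, Vol. **99**, 2019, 063314.
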